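# Sharp Limits on Gaussianity Measures for Detecting the Direction of Causal Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Hernández-Lobato, Morales-Mombiela and Suárez conjectured that time reversal makes the residuals of a causal linear process more Gaussian. We determine how this effect depends on the measure of Gaussianity, for scalar processes. Consider any measure that, near the Gaussian, responds linearly to a symmetric test function and is bounded by total variation with weight $(1+|x|)^p$, where $0\le p\le3$. In the worst case, time reversal multiplies it by at least $c_p=\sum_j|a_j|^p$, where $a$ is the filter that maps the noise to the reversed residuals. The constant is optimal, and the bound holds even for symmetric, log-concave noise arbitrarily close to Gaussian. Unless the process is a symmetric or antisymmetric finite moving average, $c_p>1$ for $p<2$ and $c_0=\infty$.

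Consequently, the decision rules based on the Gaussian-kernel MMD and on the energy distance fail for some noise at every nonzero AR(1) coefficient. The kernel $|x-y|^5$ gives a consistent AR(1) rule for all non-Gaussian noise with a moment of order $5/2$. Under regularity and growth conditions, we also classify the integrals of the density and distribution function that time reversal never increases.

## 1 Introduction

A simple way to orient a time series is to fit a linear model in both directions and choose the direction with the less Gaussian residuals [Hernández-Lobato *et al.*, 2011]. For AR(1) processes, this proposal is supported by a theorem: time reversal shrinks every cumulant of order above two. Sample cumulants are noisy, however, and the best results were obtained with the Maximum Mean Discrepancy (MMD) for a Gaussian kernel. Later work on cause-effect pairs uses the energy distance [Hernández-Lobato *et al.*, 2016]. Both methods assume that Gaussianization carries over from cumulants to these more robust distances.

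We show that it does not, and we compute the exact price of robustness. Measures are graded by an order $p\in[0,3]$, which bounds the influence of a large observation $x$ by a multiple of $|x|^p$. Under a mild nondegeneracy condition, the best guarantee available for a measure $D$ of order $p$ is

$$D(\text{reversed residual})\le c_p\,D(\text{noise}).$$

For AR(1) processes, $c_p$ is the factor by which even cumulants shrink, with the order of the cumulant replaced by the real number $p$. It crosses one at $p=2$. Every measure of lower order therefore prefers the wrong direction for some noise distribution.

Entropy-like measures behave differently. Among those that are integrals of the density and the distribution function, and that grow subquadratically with the scale, we identify exactly the ones that obey the conjecture for regular noise. They are averages of a convex nonincreasing function of the slope of the normal Q–Q plot.

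## 2 Time Reversal in Linear Processes

Let

$$X_t=\sum_{j\ge0}\theta_j\epsilon_{t-j},\qquad \theta_0=1,\qquad \sum_j\theta_j^2<\infty,$$

where the noise $\{\epsilon_t\}$ is i.i.d., centered and of finite variance. The function $\Theta(z)=\sum_j\theta_jz^j$ is nonzero almost everywhere on the unit circle. There, $\Theta(z)/\Theta(1/z)$ has modulus one and real Fourier coefficients $a_j$. The time-reversed residuals are

$$\tilde\epsilon_t=\sum_{j\in\mathbb Z}a_j\epsilon_{t-j},\qquad \sum_ja_j^2=1. \tag{1}$$

They satisfy $X_t=\sum_{j\ge0}\theta_j\tilde\epsilon_{t+j}$ and have the same variance as the noise.

Exactly one $a_j$ is nonzero if and only if $\Theta(z)=\pm z^k\Theta(1/z)$ for some $k$. These are the symmetric and antisymmetric finite moving averages that are also excluded in [Weiss, 1975]. We call every other process *asymmetric*. A trigonometric polynomial of modulus one is a monomial, so an asymmetric process has infinitely many nonzero $a_j$. Define

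$$c_p=\sum_{j:\,a_j\ne0}|a_j|^p\in(0,\infty]. \tag{2}$$

For an asymmetric process, $c_0=\infty$, $c_p>1$ for $p<2$, $c_2=1$ and $c_p<1$ for $p>2$.

For the AR(1) process $X_t=\phi X_{t-1}+\epsilon_t$ with $0<|\phi|<1$, we have $\tilde\epsilon_t=X_t-\phi X_{t+1}$. Hence $a_{-1}=-\phi$, $a_j=(1-\phi^2)\phi^j$ for $j\ge0$, and

$$c_p=|\phi|^p+\frac{(1-\phi^2)^p}{1-|\phi|^p},\qquad p>0. \tag{3}$$

At even integers this is the cumulant factor of [Hernández-Lobato *et al.*, 2011].

Throughout, $Z$ is standard Gaussian, with density $\gamma$, distribution function $\Phi$ and characteristic function $g(t)=e^{-t^2/2}$. The centered Gaussian density of variance $v$ is $\gamma_v$. If the noise has density $f$, we write $Rf$ for the density of $\tilde\epsilon_t$. The iterate $R^n$ again has the form (1), with the products $a_{j_1}\cdots a_{j_n}$ as coefficients. Constants denoted by $K$ may change from line to line.

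## 3 Main Result

Fix $0<\eta<1$. Let $\mathcal N_\eta$ be the set of even densities $f=e^{-V}$ of unit variance with

$$1-\eta\le V''\le1+\eta$$

in the sense of distributions. These densities are strongly log-concave, have all their cumulants, and approach $\gamma$ as $\eta\to0$. Write $\|\nu\|_p=\int(1+|x|)^p|\nu(x)|\,dx$.

Let $0\le p\le3$. A nonnegative function $D$ of a distribution is a *measure of order $p$* if there are a constant $K$ and a function $\psi$ such that

$$\Big|\int\psi\,(f-\gamma)\Big|-K\|f-\gamma\|_p^2\;\le\;D(f)\;\le\;K\|f-\gamma\|_p,\qquad f\in\mathcal N_\eta. \tag{4}$$

Here $\psi$ is measurable with at most cubic growth, and its even part is not almost everywhere equal to a polynomial of degree at most two.

The upper bound limits the influence of the tails. The lower bound asks that $D$ notice one symmetric kind of non-Gaussianity. No convexity, triangle inequality or continuity away from $\gamma$ is required.

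**Theorem 3.1.** *Let $a$ be any real sequence with $\sum_j a_j^2=1$, and let $0\le p\le3$ and $0<\eta<1$.*

*(i) For every measure $D$ of order $p$ and every $0<\Lambda<c_p$, there is a noise density $f\in\mathcal N_\eta$ with $D(Rf)>\Lambda D(f)$.*

*(ii) There is a measure of order $p$, vanishing only at the standard Gaussian, such that $D(\tilde\epsilon_t)\le c_pD(\epsilon_t)$ for every noise of unit variance.*

*Thus, for an asymmetric process, a measure of order $p$ that time reversal never increases exists if and only if $p\ge2$. A measure of order zero can increase by an arbitrarily large factor.*

The intuition comes from stable laws. A small symmetric $\alpha$-stable component in the noise has its intensity multiplied by $c_\alpha$ under (1), and a measure of order $p$ responds boundedly to this perturbation when $\alpha>p$. Such noise lies far outside $\mathcal N_\eta$, and (1) may not even converge for it. The proof uses only light-tailed perturbations and reaches the exponents $\alpha<2$ by analytic continuation.

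Let $\mathcal V$ be the space of even Schwartz functions $\nu$ with $\int\nu=\int x^2\nu=0$. Put $\nu^{[b]}(x)=|b|^{-1}\nu(x/b)$ and

$$\ell_n(\nu)=\sum_b\int\psi\cdot\big(\nu^{[b]}*\gamma_{1-b^2}\big),$$

where $b$ runs over the nonzero coefficients of $R^n$, with multiplicity. In particular, $\ell_0(\nu)=\int\psi\nu$. The next two lemmas are proved in Appendix A.

**Lemma 3.2.** *$R$ maps $\mathcal N_\eta$ into itself.*

**Lemma 3.3.** *Fix $n\ge0$. Then $|\ell_n(\nu)|\le K_n\|\nu\|_7$ on $\mathcal V$. If $\nu\in\mathcal V$ has compact support and $f_\delta=\gamma+\delta\nu$, then, as $\delta\downarrow0$,*

$$\|R^nf_\delta-\gamma\|_3=O(\delta),\qquad \int\psi\,(R^nf_\delta-\gamma)=\delta\,\ell_n(\nu)+o(\delta).$$

*Proof of Theorem 3.1.* For (i), suppose that $D(Rf)\le\Lambda D(f)$ on $\mathcal N_\eta$. We show that $c_p\le\Lambda$.

*Step 1: a linear inequality.* If $\nu\in\mathcal V$ has compact support, then $f_\delta\in\mathcal N_\eta$ for small $\delta$. Lemma 3.2 and (4) give

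$$D(R^nf_\delta)\le\Lambda^nD(f_\delta)\le K\Lambda^n\delta\|\nu\|_p.$$

Apply the lower bound in (4), divide by $\delta$, and let $\delta\downarrow0$ with $n$ fixed. By Lemma 3.3,

$$|\ell_n(\nu)|\le K\Lambda^n\|\nu\|_p, \tag{5}$$

where $K$ depends on neither $n$ nor $\nu$. Compactly supported functions are dense in $\mathcal V$ for $\|\cdot\|_7$: cut off smoothly, then restore the two vanishing moments with two fixed even bump functions. Hence (5) holds on all of $\mathcal V$.

*Step 2: a family closed under time reversal.* The Hermite polynomials are complete in $L^2(\gamma)$. By the assumption on $\psi$, there is an even $m\ge4$ with $\int\psi\gamma^{(m)}\ne0$. For $\lambda>0$, let

$$\nu_\lambda=(-1)^{m/2}\lambda^m\gamma_{1+\lambda^2}^{(m)}\in\mathcal V,\qquad \hat\nu_\lambda(t)=(\lambda t)^me^{-(1+\lambda^2)t^2/2}. \tag{6}$$

Fourier transforms show that $\nu_\lambda^{[b]}*\gamma_{1-b^2}=\nu_{|b|\lambda}$. Scaling gives $\|\nu_\lambda\|_p\le K\lambda^m(1+\lambda^2)^{(p-m)/2}$. Therefore $q_n(\lambda)=\ell_n(\nu_\lambda)$ satisfies

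$$q_n(\lambda)=\sum_bq_0(|b|\lambda),\qquad |q_n(\lambda)|\le K\Lambda^n\min(\lambda^m,\lambda^p). \tag{7}$$

Moreover, $q_0(\lambda)/\lambda^m$ has a nonzero limit as $\lambda\downarrow0$.

*Step 3: continuation.* By (7), the Mellin transforms

$$Q_n(\alpha)=\int_0^\infty q_n(\lambda)\lambda^{-\alpha-1}d\lambda$$

are holomorphic in the strip $p<\operatorname{Re}\alpha<m$, and $|Q_n(\alpha)|\le K_\alpha\Lambda^n$. The function $Q_0$ is not identically zero, since $|Q_0(\alpha)|\to\infty$ as $\alpha\uparrow m$.

Let $c(\alpha)=\sum_{a_j\ne0}|a_j|^\alpha$. For $3<\operatorname{Re}\alpha<m$, this series converges absolutely, and (7) and Fubini's theorem give $Q_n=c^nQ_0$. The meromorphic function $h=Q_1/Q_0$ thus continues $c$ to the whole strip, and $Q_n=h^nQ_0$ there by the identity theorem. Taking $n$-th roots and letting $n\to\infty$ shows that $|h|\le\Lambda$ away from the zeros of $Q_0$. All singularities of $h$ in the strip are therefore removable.

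Landau's theorem states that a general Dirichlet series with positive coefficients has a singularity at its abscissa of convergence, when that abscissa is finite [Hardy and Riesz, 1915, Theorem 10]. It follows that the abscissa of $c$ is at most $p$. So $c_\alpha=h(\alpha)\le\Lambda$ for real $\alpha\in(p,m)$. Monotone convergence as $\alpha\downarrow p$ gives $c_p\le\Lambda$.

Part (ii) is the standard estimate for ideal metrics [Zolotarev, 1976; Gabetta *et al.*, 1995]. Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $\epsilon_t$ and $\tilde\epsilon_t$. Telescoping the products yields

$$|\tilde\varphi(t)-g(t)|=\Big|\prod_j\varphi(a_jt)-\prod_jg(a_jt)\Big|\le\sum_j|\varphi(a_jt)-g(a_jt)|. \tag{8}$$

Hence $D=\sup_{t\ne0}|\varphi(t)-g(t)|/|t|^p$ satisfies the required inequality. The lower bound in (4) holds with $\psi=\cos$. The upper bound is immediate for $p=0$. For $p>0$, subtract from $e^{itx}$ its Taylor polynomial of degree $\lceil p\rceil-1\le2$. This polynomial integrates to zero against $f-\gamma$, and the remainder is at most $K|tx|^p$. □

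## 4 Gaussianity Measures

### 4.1 Kernel Distances and Classical Statistics

Many measures are suprema of $|\mathbf E\psi(X)-\mathbf E\psi(Z)|$ over a class of test functions. Such a measure has order $p$ if the class is bounded by $K(1+|x|)^p$ and contains a function whose even part is not quadratic.

For the MMD with kernel $k$, the test functions are bounded by $\sqrt{k(x,x)}$. For $(\int(F-\Phi)^2w)^{1/2}$, where $F$ is the distribution function of $X$, they can be taken bounded by $|\int_0^xw|^{1/2}$. This gives the following table for an asymmetric process. Quadratic statistics are replaced by their square roots, which leaves the decision rule unchanged.

| Measure | Order | Worst-case factor |
|---|---|---|
| MMD with a bounded characteristic kernel | $0$ | $\infty$ |
| Kolmogorov–Smirnov, Cramér–von Mises, total variation | $0$ | $\infty$ |
| Energy distance | $1/2$ | exactly $c_{1/2}$ |
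| Wasserstein distance $W_1$ | $1$ | exactly $c_1$ |
| Anderson–Darling | $1$ | at least $c_1$ |
| Absolute-value contrast [Hoyer *et al.*, 2008], $\log\cosh$ contrast | $1$ | at least $c_1$ |

The upper bound for $W_1$ follows by coupling each noise variable with a Gaussian. For AR(1), the factor is $1+2|\phi|$. The upper bound for the energy distance is the case $p=1/2$ of (9) below.

Choosing the width $\sigma$ of a Gaussian kernel from the median distance between points does not help. Densities in $\mathcal N_\eta$ are uniformly bounded and have unit variance, so this width stays in an interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. Since

$$\mathrm{MMD}_\sigma^2=\int|\varphi(t)-g(t)|^2\,\sigma\gamma(\sigma t)\,dt\;\ge\;\frac{\sigma_0}{\sigma_1}\,\mathrm{MMD}_{\sigma_1}^2,$$

the measure still has order zero.

The same is true if the residuals are scaled by their normalized interquartile range $s$. Indeed, $s=1+O(\|f-\gamma\|_0)$, which preserves the upper bound in (4). For the lower bound, take $\psi$ to be a small nonzero combination of two wide centered Gaussian bumps with $\mathbf E[Z\psi'(Z)]=0$. Then $\mathbf E\psi(X/s)-\mathbf E\psi(X)=O(\|f-\gamma\|_0^2)$.

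A kernel that grows fast enough does help. For noninteger $p\in(0,3)$ and standardized $X$, set

$$\mathcal E_p(X)^2=\int|\varphi_X(t)-g(t)|^2\,|t|^{-1-2p}dt.$$

This is an MMD of order $p$. Its feature map sends $x$ to $e^{itx}$ minus the Taylor polynomial of degree $\lfloor p\rfloor$, which has norm $K|x|^p$ in $L^2(|t|^{-1-2p}dt)$. By (8) and Minkowski's inequality,

$$\mathcal E_p(\tilde\epsilon_t)\le c_p\,\mathcal E_p(\epsilon_t). \tag{9}$$

The energy distance is a multiple of $\mathcal E_{1/2}^2$. For $p=5/2$, integrate the identity $\int(1-\cos tx)t^{-2}dt=\pi|x|$ four times in $x$ to obtain

$$\mathcal E_{5/2}(X)^2=\frac{\pi}{120}\Big(2\mathbf E|X-Z|^5-\mathbf E|X-X'|^5-\mathbf E|Z-Z'|^5\Big).$$

Here primes denote copies, and all variables are independent. The formula holds when $X$ has a fifth moment, and in particular for the empirical distribution of a standardized sample.

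**Corollary 4.1.** *Consider a stationary AR(1) process with $0<|\phi|<1$. Estimate $\phi$ by the sample autocorrelation, standardize both series of residuals, and select the direction with the larger distance to the Gaussian.*

*(i) Let the distance be the energy distance, or the Gaussian-kernel MMD with a fixed or median-based width. For every $\eta\in(0,1)$, there is a noise in $\mathcal N_\eta$ for which the rule is almost surely wrong on all sufficiently long series.*

*(ii) With $\mathcal E_{5/2}$, the rule is almost surely correct on all sufficiently long series, for every non-Gaussian noise with $0<\mathbf E|\epsilon_t|^{5/2}<\infty$.*

*Proof.* By the ergodic theorem, $\hat\phi\to\phi$ almost surely. The empirical distributions of the standardized residuals then converge weakly to the standardized laws of $\epsilon_t$ and $\tilde\epsilon_t$. Their absolute moments of order $2$ converge too, as do those of order $5/2$ in case (ii). The median distances in case (i) converge because the limiting densities are positive.

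Each statistic is the norm of a difference of means of a continuous feature map, whose growth is controlled by these moments. It therefore converges to its population value. Now use Theorem 3.1(i) with $\Lambda=1$ for (i), and (9) with $c_{5/2}<1$ for (ii). □

### 4.2 Entropy-like Measures

Entropy and the Shapiro–Wilk correlation vary quadratically near the Gaussian, so (4) does not describe them. They belong to another class, whose valid members can be listed.

Call $X$ *regular* if $X=T(Z)$, where $T$ is Lipschitz and $1/M\le T'\le M$ almost everywhere for some $M$. The graph of $T$ is the normal Q–Q plot. Its slope, studied in [Parzen, 1979], is

$$s_X=T'(Z)=\frac{I(F(X))}{f(X)},\qquad I=\gamma\circ\Phi^{-1}.$$

A *local measure* is a functional

$$D(X)=\mathbf E\,L(Z,T'(Z)),$$

where $L$ is continuous and $\mathbf E\sup_{s\in J}|L(Z,s)|<\infty$ for every compact $J\subset(0,\infty)$. After a change of variables, these are integrals over $x$ of functions of $F(x)$ and $f(x)$. Larger values are read as less Gaussian. The two residuals have equal variances, so we compare them without standardizing. Put $G(s)=D(sZ)$.

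**Theorem 4.2.** *Let $D$ be a local measure.*

*(i) Fix an asymmetric process, and assume that $G(s)\le Ks^r$ for $s\ge1$, with $0\le r<2$. Then $D(\tilde\epsilon_t)\le D(\epsilon_t)$ for all centered regular noise if and only if $L(z,s)-G(s)$ does not depend on $s$ and $G$ is convex and nonincreasing.*

*(ii) With no growth assumption, consider the inequality*

$$D\Big(\sum_ja_jX_j\Big)\le\sum_ja_j^2D(X_j). \tag{10}$$

*It holds for all $a$ with $\sum_ja_j^2=1$ and all independent, centered, regular $X_j$ with a common $M$ if and only if $L(z,s)-G(s)$ does not depend on $s$ and both $s\mapsto G(s)$ and $v\mapsto G(\sqrt v)$ are convex.*

The proof is in Appendix A.3. In both cases $D(X)=\mathbf EG(s_X)$. The condition in (i) does not involve the process, so such a measure works for all asymmetric processes or for none.

The choice $G(s)=-\log s$ gives negative entropy, up to a constant. The choice $G(s)=-s$ gives the Shapiro–Wilk criterion, since $W_2^2(X,Z)=2-2\mathbf Es_X$ for standardized regular $X$.

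Their usual variants fail, with either sign. Rényi entropy of order $\alpha\in(0,\infty)$, $\alpha\ne1$, corresponds to $L=\pm(\gamma(z)/s)^{\alpha-1}$. Scale statistics that are linear in the quantiles correspond to $L=w(z)s$, and they fail unless $w$ is constant. Gini's mean difference is an example. These measures are homogeneous in the scale, so they also fail for noise of unit variance.

## 5 Related Work

Independence-based methods for orienting linear time series are developed in [Peters *et al.*, 2009; Bauer *et al.*, 2016]. Our counterexamples leave their identifiability results intact, since they concern only the comparison of Gaussianity scores. Two consecutive values of an AR(1) process form a linear cause-effect pair with equal marginals. Theorem 3.1 therefore also applies to the linear model that motivates the energy-distance method of [Hernández-Lobato *et al.*, 2016].

Objectives that decrease under normalized sums were studied for deconvolution in [Donoho, 1981] and for projection pursuit in [Huber, 1985]. Negative entropy [Stam, 1959] and $W_2$ [Tanaka, 1973] are classical examples. The latter has recently been applied to independent component analysis [Jha *et al.*, 2026] and to both that problem and causal ordering [Laplante *et al.*, 2026]. Failures of individual objectives are known, for instance for Rényi entropy in source separation [Pham *et al.*, 2008]. An earlier classification in the spirit of Theorem 4.2 is [McKean, 1963], which singles out entropy among integrals of the density for Kac's equation.

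The upper bounds in Theorem 3.1(ii) and (9) are classical in nature. It is also known that the contraction method calls for ideal metrics of order above two at a Gaussian limit [Neininger and Rüschendorf, 2004]. The contribution of Theorem 3.1 is the matching lower bound, which applies to arbitrary functionals satisfying (4) and to noise in $\mathcal N_\eta$. Linearizing at the Gaussian is a standard device [Jona-Lasinio, 2001]. A similar dependence of growth rates on a polynomial weight appears in the spectrum of the Fokker–Planck operator [Gallay and Wayne, 2002].

The sufficiency part of Theorem 4.2 uses the Gaussian transport representation of [Rioul, 2017]. It combines Bobkov's isoperimetric inequality with the extremal property of half-spaces that underlies its reverse form [Bobkov, 1997; Barthe and Maurey, 2000].

## 6 Examples

The following calculations use the Gaussian kernel of fixed width $\sigma$, with spectral density $w(t)=\sigma\gamma(\sigma t)$.

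### 6.1 Nearly Gaussian Noise

Take $m=4$ in (6). The function $\nu_\lambda$ is positive outside a compact set, so $\gamma+\delta\nu_\lambda$ is a standardized density for small $\delta>0$. With $\beta(t)=t^4e^{-t^2/2}$,

$$\varphi(t)-g(t)=\delta g(t)\beta(\lambda t),\qquad \tilde\varphi(t)-g(t)\ge\delta g(t)\sum_j\beta(a_j\lambda t).$$

Let $\phi=(\sqrt5-1)/2$, the AR(1) coefficient at which [Hernández-Lobato *et al.*, 2011] found the strongest Gaussianization. Two of the $a_j$ then have modulus $\phi$. Keeping only these gives

$$\frac{\mathrm{MMD}^2(\tilde\epsilon_t)}{\mathrm{MMD}^2(\epsilon_t)}\ge4\phi^8\left(\frac{1+\sigma^2/2+\lambda^2}{1+\sigma^2/2+\phi^2\lambda^2}\right)^{9/2}.$$

For $\lambda=3$ and $\sigma\le1$, this exceeds $2.5$. In the same model, time reversal divides the fourth cumulant by more than three.

### 6.2 Noise with Outliers

Failure also occurs far from the Gaussian. For noise uniform on $\{-b,b\}$, we have $\tilde\varphi(t)-\varphi(t)=(1-c_4)b^4t^4/12+O(b^6t^6)$. Thus

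$$\int\big[(\tilde\varphi-g)^2-(\varphi-g)^2\big]w=\frac{(1-c_4)b^4}{6}\int t^4(1-g)\,w+O(b^6),$$

which is positive for small $b$ in every asymmetric process.

Fix such a $b$ and add symmetric outliers with probability $\rho$, choosing their size so that the variance is one. As $\rho\to0$, both laws converge weakly to the uncontaminated ones, because the tail of the series (1) has uniformly small variance. The MMD therefore prefers the wrong direction for small $\rho$.

### 6.3 Gaussian Scale Mixtures

Suppose that $\varphi(t)=\mathbf Ee^{-Ut^2/2}$, where $U\ge0$ is nonconstant with mean one. Standardized Laplace and finite-variance Student noise have this form. Jensen's inequality gives $g(at)\le\varphi(at)<\varphi(t)^{a^2}$ for $0<|a|<1$ and $t\ne0$. Hence $g\le\tilde\varphi<\varphi$ away from zero, and the MMD prefers the correct direction in every asymmetric process. This is consistent with its reported success on heavy-tailed data.

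## 7 Concluding Remarks

For scalar linear processes, the best worst-case Gaussianization factor among measures of order $p\le3$ is exactly $\sum_j|a_j|^p$. A measure in this class can be valid for all noise in an asymmetric process only if it gives at least quadratic weight to large observations. Bounded kernels and the energy distance need further assumptions on the noise, and symmetry and log-concavity are not enough. The kernel $|x-y|^5$ and the measures of Theorem 4.2 are valid alternatives under the stated moment and regularity conditions.

These results concern the worst case and long series. They do not rank the valid measures by finite-sample accuracy, and they leave open the optimal factor for vector processes.

## A Derivations

### A.1 Proof of Lemma 3.2

Evenness and unit variance are clearly preserved. Suppose that $f_i=e^{-V_i}$ with $1/u_i\le V_i''\le1/v_i$, for $i=1,2$. We claim that

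$$\frac1{u_1+u_2}\le-(\log f_1*f_2)''\le\frac1{v_1+v_2}.$$

The function $f_1(y)f_2(x-y)e^{x^2/(2(u_1+u_2))}$ is jointly log-concave. Marginals of log-concave functions are log-concave [Prékopa, 1973], which gives the first inequality.

For the second, put $\tau=v_1/(v_1+v_2)$ and write

$$f_1*f_2(x)=\int f_1(\tau x+y)\,f_2((1-\tau)x-y)\,dy.$$

After multiplication by $e^{x^2/(2(v_1+v_2))}$, the integrand is log-convex in $x$. By Hölder's inequality, so is the integral.

Apply the claim to the partial sums of (1), with $u_j=a_j^2/(1-\eta)$ and $v_j=a_j^2/(1+\eta)$. Their densities converge pointwise to $Rf>0$, because the first summand has a bounded, continuous, positive density. The two convexity conditions pass to the limit. □

### A.2 Proof of Lemma 3.3

List the nonzero coefficients of $R^n$ as $b_1,b_2,\dots$. Every $\nu\in\mathcal V$ annihilates cubic polynomials. Expanding $\gamma_v(x-by)$ to third order in $by$, and using $1+|x+y|\le(1+|x|)(1+|y|)$, gives

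$$\|\nu^{[b]}*\gamma_v\|_3\le K_v\,b^4\|\nu\|_7,\qquad 0<|b|\le1. \tag{11}$$

Let $\xi_i$ have density $f_\delta$ and let $Z_i$ be standard Gaussian, all independent. Denote by $P_j$ the law of $\sum_{i<j}b_iZ_i+\sum_{i>j}b_i\xi_i$. Replacing the $\xi_i$ by the $Z_i$ one at a time gives, as a weak limit,

$$R^nf_\delta-\gamma=\delta\sum_j\nu^{[b_j]}*P_j. \tag{12}$$

The fourth moments of $P_j$ are bounded uniformly in $j$ and small $\delta$. For $j\ge2$, $P_j$ contains the convolution factor $\gamma_{b_1^2}$. By (11), the $j$-th term of the sum in (12) has $\|\cdot\|_3$ norm at most $K_nb_j^4\|\nu\|_7$. The first term has norm at most $K\|\nu\|_3$. This proves the $O(\delta)$ bound. The same estimates with every $\xi_i$ Gaussian give $|\ell_n(\nu)|\le K_n\|\nu\|_7$ for all $\nu\in\mathcal V$.

As $\delta\to0$, $P_j$ converges weakly to the centered Gaussian law of variance $1-b_j^2$. The function $\psi*\nu^{[b_j]}$ is continuous with at most cubic growth, so its integral against $P_j$ converges as well. Integrate (12) against $\psi$ and use dominated convergence in $j$. □

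### A.3 Proof of Theorem 4.2

*Slopes of sums.* Let $X_j=T_j(Z_j)$ be as in (10), with slopes $s_j$. Put

$$S=\sum_ja_jX_j,\qquad A=\sum_ja_j^2s_j,\qquad B=\Big(\sum_ja_j^2s_j^2\Big)^{1/2}.$$

We claim that $S$ is regular with the same $M$, and that

$$\mathbf E[A\mid S]\le s_S\le\mathbf E[B\mid S]. \tag{13}$$

Let $\chi$ rise linearly from $0$ to $1$ on $[x,x+h]$ and be constant on either side. Let $u=\mathbf E\chi(S)$ and $W=\sum_ja_jZ_j$. Among $[0,1]$-valued variables of mean $u$, the indicator of an upper tail of $W$ has the largest covariance with $W$, namely $I(u)$. Gaussian integration by parts therefore gives

$$\mathbf E[\chi'(S)A]=\mathbf E[W\chi(S)]\le I(u).$$

Bobkov's inequality states that $I(\mathbf EY)\le\mathbf E\sqrt{I(Y)^2+|\nabla Y|^2}$ for a Lipschitz $[0,1]$-valued function $Y$ of finitely many independent standard Gaussians [Bobkov, 1997]. It gives

$$I(u)\le\mathbf EI(\chi(S))+\mathbf E[\chi'(S)B].$$

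Both inequalities pass from partial sums to infinite sums by bounded convergence, since $S$ has a density. Letting $h\downarrow0$ yields, for almost every $x$,

$$f_S(x)\,\mathbf E[A\mid S=x]\le I(F_S(x))\le f_S(x)\,\mathbf E[B\mid S=x].$$

Thus $\Phi^{-1}\circ F_S$ has derivative in $[1/M,M]$ on the interval where it is finite. That interval must be the whole line, and the claim follows.

*Sufficiency.* Let $D(X)=\mathbf EG(s_X)$. If $G$ is convex and nonincreasing, (13) and Jensen's inequality give $\mathbf EG(s_S)\le\mathbf EG(A)\le\sum_ja_j^2\mathbf EG(s_j)$. This proves sufficiency in (i).

If $G(\sqrt v)$ is convex and nondecreasing, then so is $G$, and the same argument works with $B$ in place of $A$. A function $G$ as in (ii) is either monotone or has a minimum at some $s_0$. In the latter case,

$$G(s)=G(\min(s,s_0))+G(\max(s,s_0))-G(s_0)$$

is a sum of functions of the two types just treated.

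*Necessity, step 1: Gaussians minimize $D$ at fixed variance.* Suppose that $D(Rf)\le D(f)$ for all centered regular $f$, for one sequence with $\max_j|a_j|<1$. This follows from either (10) or the inequality in (i). Let $X$ be centered and regular, with density $f$ and standard deviation $\sigma$. Let $Y_n=T_n(Z)$ have density $R^nf$.

The coefficients $b$ of $R^n$ tend to zero uniformly, so $Y_n\to\sigma Z$ in law by the central limit theorem. The quantile functions converge pointwise, and the second moments are bounded. Hence $m_n=\mathbf Es_{Y_n}=\mathbf E[ZT_n(Z)]\to\sigma$.

Write $Y_{k+n}$ as a weighted sum of copies of $Y_k$ and apply (13):

$$\mathbf E(m_k-s_{Y_{k+n}})_+\le(\operatorname{Var}A)^{1/2}\le M\max|b|\longrightarrow0\qquad(n\to\infty).$$

Since $m_k\to\sigma$, it follows that $T_n'(Z)\to\sigma$ in $L^1$. By dominated convergence, $D(Y_n)\to G(\sigma)$. As $D$ is translation invariant, every regular $X$ satisfies

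$$D(X)\ge G\big(\sqrt{\operatorname{Var}X}\big). \tag{14}$$

*Step 2: the form of $L$.* Fix $z$ and $0<s<t$. Let $T'$ equal $t$ on $[z,z+h]$ and $s$ elsewhere. Then

$$\sqrt{\operatorname{Var}X}=s+(t-s)\gamma(z)h+o(h),$$

$$D(X)=G(s)+\big(L(z,t)-L(z,s)\big)\gamma(z)h+o(h).$$

The variance is continuous in $h$. By (14), the upper right Dini derivative of $G$ satisfies

$$\partial^+G(s)\le\frac{L(z,t)-L(z,s)}{t-s}. \tag{15}$$

Averaging over $z$ gives the same bound with $G$ in place of $L$.

This forces the continuous function $G$ to be convex. Otherwise, after subtracting an affine function, it would vanish at the ends of some interval $[s_1,t]$ and be positive inside. Its upper right derivative would then be negative throughout the interior, so it could not rise from zero.

Summing (15) over increasingly fine partitions of $[s,t]$ now gives $L(z,t)-L(z,s)\ge G(t)-G(s)$. Both sides have the same Gaussian average over $z$. By continuity they are equal, so $L(z,s)-G(s)$ does not depend on $s$.

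*Step 3: the remaining conditions.* In (ii), applying (10) to Gaussians of different variances shows that $G(\sqrt v)$ is convex.

In (i), suppose that the convex function $G$ is not nonincreasing. Then $G(s)\to\infty$ as $s\to\infty$. Let $U_n$ be the odd function with derivative

$$U_n'(z)=\min\{n,\,(1+z^2/2)e^{z^2/4}\}.$$

Because $r<2$, the values $D(U_n(Z))=\mathbf EG(U_n'(Z))$ are bounded above. However, $|U_n(z)|\uparrow|z|e^{z^2/4}$, so the variance of $U_n(Z)$ tends to infinity. This contradicts (14). □

## References

[Barthe and Maurey, 2000] F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 36:419–434, 2000.

[Bauer *et al.*, 2016] S. Bauer, B. Schölkopf, and J. Peters. The arrow of time in multivariate time series. In *Proceedings of ICML*, 2016. arXiv:1603.00784.

[Bobkov, 1997] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25:206–214, 1997.

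[Donoho, 1981] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pages 565–608. Academic Press, 1981.

[Gabetta *et al.*, 1995] E. Gabetta, G. Toscani, and B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *Journal of Statistical Physics*, 81:901–934, 1995.

[Gallay and Wayne, 2002] T. Gallay and C. E. Wayne. Invariant manifolds and the long-time asymptotics of the Navier–Stokes and vorticity equations on $\mathbb R^2$. *Archive for Rational Mechanics and Analysis*, 163:209–258, 2002.

[Hardy and Riesz, 1915] G. H. Hardy and M. Riesz. *The General Theory of Dirichlet's Series*. Cambridge University Press, 1915.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *Proceedings of IJCAI*, 2011.

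[Hernández-Lobato *et al.*, 2016] D. Hernández-Lobato, P. Morales-Mombiela, D. Lopez-Paz, and A. Suárez. Non-linear causal inference using Gaussianity measures. *Journal of Machine Learning Research*, 17, 2016. arXiv:1409.4573.

[Hoyer *et al.*, 2008] P. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda, and S. Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. In *Proceedings of UAI*, pages 282–289, 2008.

[Huber, 1985] P. J. Huber. Projection pursuit. *Annals of Statistics*, 13:435–475, 1985.

[Jha *et al.*, 2026] A. Jha, M. Besserve, and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.

[Jona-Lasinio, 2001] G. Jona-Lasinio. Renormalization group and probability theory. *Physics Reports*, 352:439–458, 2001.

[Laplante *et al.*, 2026] F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

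[McKean, 1963] H. P. McKean. Entropy is the only increasing functional of Kac's one-dimensional caricature of a Maxwellian gas. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 2:167–172, 1963.

[Neininger and Rüschendorf, 2004] R. Neininger and L. Rüschendorf. A general limit theorem for recursive algorithms and combinatorial structures. *Annals of Applied Probability*, 14:378–418, 2004.

[Parzen, 1979] E. Parzen. Nonparametric statistical data modeling. *Journal of the American Statistical Association*, 74:105–121, 1979.

[Peters *et al.*, 2009] J. Peters, D. Janzing, A. Gretton, and B. Schölkopf. Detecting the direction of causal time series. In *Proceedings of ICML*, pages 801–808, 2009.

[Pham *et al.*, 2008] D.-T. Pham, F. Vrins, and M. Verleysen. On the risk of using Rényi's entropy for blind source separation. *IEEE Transactions on Signal Processing*, 56:4611–4620, 2008.

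[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

[Rioul, 2017] O. Rioul. Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory*, 63:3595–3599, 2017.

[Stam, 1959] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

[Tanaka, 1973] H. Tanaka. An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 27:47–52, 1973.

[Weiss, 1975] G. Weiss. Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12:831–836, 1975.

[Zolotarev, 1976] V. M. Zolotarev. Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory of Probability and its Applications*, 21:721–737, 1976.
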